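# A Sharp Spectral Threshold for Stable Disagreement on Undirected Networks with a Common Weak Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the second eigenvalue of a network must be for weakly biased individuals to sustain a stable disagreement. We consider the biased assimilation model of Dandekar, Goel and Lee with positive self-weights. First, for connected undirected networks with a common bias $b\in(0,1)$, we find an explicit threshold $\Lambda(b)$. If the second eigenvalue of the influence matrix is below $\Lambda(b)$, then all interior equilibria are unstable and almost every trajectory converges to an extreme consensus. The threshold is optimal for every $b\in(0,1)$, with two-island networks as the extremal examples. Next, we prove the conjecture of Chen et al. that a majority of the interior equilibria are unstable, for all strongly connected networks and all positive individual biases. The stable ones are finitely many, and when they exist the unstable ones outnumber them by at least three. This margin is attained on unweighted graphs with arbitrarily many stable equilibria.

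## 1 Introduction

### 1.1 Background

Repeated averaging in the sense of DeGroot [1] brings a connected society to agreement. To explain lasting disagreement, Dandekar, Goel and Lee [2] let individuals favor evidence that confirms their current opinions. They analyzed two equal islands with mirror-symmetric initial opinions, and found consensus, persistent disagreement or polarization according to the bias level.

Chen, Qin, Li, Qi, Buchhorn and Shi [3] proved that opinions starting on one side of $1/2$ are driven to the corresponding extreme. They also computed interior equilibria of complete, star and cycle graphs. All of those were unstable, and they conjectured that in general the majority are. Xia et al. [4] studied the stability of consensus and vertex equilibria on strongly connected networks, and Wang et al. [5] extended the model to signed networks. To our knowledge, the conjecture has remained open, and no sharp criterion for stable interior equilibria has been given for general networks.

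Spectral criteria are known for related systems. A second-eigenvalue condition excludes equilibria of mixed signs in sigmoidal decision networks [6], and sufficiently strong expansion forces Kuramoto oscillators to synchronize [7]. Here we find the optimal condition of this kind for weak biased assimilation. It covers networks on which disagreement equilibria exist, so these must be shown to be unstable without being located.

### 1.2 The Model

Let $\mathrm G$ be a strongly connected directed graph on $\mathrm V=\{1,\dots,n\}$, $n\ge2$. Node $i$ has a self-weight $w_{ii}>0$ and a bias $b_i>0$, and it gives a weight $w_{ij}>0$ to each neighbor $j\in\mathrm N_i$. Put $d_i=\sum_{j\in \mathrm N_i}w_{ij}$ and $s_i=\sum_{j\in\mathrm N_i}w_{ij}x_j$. Opinions $x_i\in[0,1]$ evolve by

$$
x_i(t+1)=\frac{w_{ii}x_i(t)+x_i^{b_i}(t)s_i(t)}{w_{ii}+x_i^{b_i}(t)s_i(t)+(1-x_i(t))^{b_i}(d_i-s_i(t))}.\tag{1}
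$$

The *influence matrix* $P$ has entries $w_{ij}/d_i$ for $j\in\mathrm N_i$ and zero otherwise. An equilibrium is *interior* if it lies in $(0,1)^n$. Stability is meant in the sense of Lyapunov. Our spectral results use the following assumption.

**Assumption 1.** The network is undirected with $w_{ij}=w_{ji}$, and $b_i=b\in(0,1)$ for all $i$.

Under this assumption we write $a=1-b$, and $P$ has real eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.

### 1.3 Contributions

Let $u_*$ be the positive solution of $\sqrt a\cosh u=\cosh(au)$, and define

$$
\Lambda(b)=\frac{\tanh(au_*)}{\tanh u_*}\in(1-b,1).\tag{2}
$$

Under Assumption 1, we prove that $\lambda_2<\Lambda(b)$ rules out stable interior equilibria and makes almost every trajectory converge to $\mathbf 0$ or $\mathbf 1$. No condition is placed on the size, the degrees or the other eigenvalues, and $\Lambda(b)$ cannot be increased. We then prove the conjecture of [3] without Assumption 1, and show that the fraction of stable equilibria can nevertheless approach one half.

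Section 2 reduces almost global convergence to the instability of equilibria. Section 3 states and proves the main results, and Section 4 concludes.

**Notation.** For vectors, $v\le v'$ and $v\ll v'$ denote weak and strict inequality in every entry, and $v<v'$ means $v\le v'$, $v\ne v'$. Products and scalar functions act entrywise. The spectral radius is $\rho(\cdot)$. Under Assumption 1, let $\pi_i=d_i/\sum_jd_j$ and $\langle v\rangle=\sum_i\pi_iv_i$. Variances and covariances refer to $\pi$. The matrix $P$ is self-adjoint for the inner product $\langle vv'\rangle$.

## 2 Attraction to Extreme Consensus

### 2.1 Monotonicity

From now on we use the coordinates $y=2x-\mathbf 1$ and write (1) as $y^+=F(y)$. The interior becomes $\Omega=(-1,1)^n$, the centroid becomes $0$, and the extreme consensus states become $\pm\mathbf 1$. On $\Omega$, (1) reads

$$
\frac{x_i^+}{1-x_i^+}=\frac{w_{ii}x_i+x_i^{b_i}s_i}{w_{ii}(1-x_i)+(1-x_i)^{b_i}(d_i-s_i)}.\tag{3}
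$$

We record four facts.

**(a)** By (3), the Jacobian $J$ of $F$ is nonnegative and irreducible with positive diagonal. Thus $F$ preserves order, and $y<y'$ in $\Omega$ implies $F^n(y)\ll F^n(y')$.

**(b)** Let $\phi_i(\tanh u)=\tanh((1-b_i)u)$ and $\Psi(y)=Py-\phi(y)$. Subtracting $x_i$ from (1) gives $F_i(y)-y_i=c_i(y)\Psi_i(y)$ on $\Omega$, with $c_i$ smooth and positive; compare [3, Lemma 1]. Hence the interior equilibria form the set
$$\mathbb E_{\rm int}=\{y\in\Omega:Py=\phi(y)\}.$$
At such a point, with $p_i=\phi_i'(y_i)$,
$$
J=I+\operatorname{diag}(c)\,(P-\operatorname{diag}p).\tag{4}
$$
The equilibrium is unstable if $\rho(J)>1$ and exponentially stable if $\rho(J)<1$. By the Perron–Frobenius theorem, $\rho(J)-1$ has the sign of the largest real eigenvalue of $P-\operatorname{diag}p$. In particular, $\rho(J)>1$ at the centroid.

**(c)** The states $\pm\mathbf 1$ are asymptotically stable. They attract all $y\gg0$ and all $y\ll0$, respectively [3, Theorem 1 and Proposition 1].

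**(d)** If all $b_i<1$, each nonzero $y\in\mathbb E_{\rm int}$ has entries of both signs. Indeed, if $y>0$, then $(Py)_i>\phi_i(y_i)$ at some node where $y$ is minimal. Moreover, the only solutions of $Py=\phi(y)$ on the boundary of $\Omega$ are $\pm\mathbf 1$. It follows that $\mathbb E_{\rm int}$ is compact. These arguments apply to any irreducible stochastic $P$.

### 2.2 Almost Global Attraction

Let Assumption 1 hold in this subsection, and put $g(s)=s-\phi(s)$. Denote by $\Sigma$ the set of points of $\Omega$ whose orbits converge to neither $\mathbf 1$ nor $-\mathbf 1$. We use an energy of the type introduced by Hopfield [8]:
$$
H(y)=\sum_i\pi_i\int_0^{y_i}\phi(s)\,ds-\tfrac12\langle y\,Py\rangle .
$$

**Lemma 1.** *We have $H(F(y))<H(y)$ on $\Omega\setminus\mathbb E_{\rm int}$. Every orbit in $\Sigma$ stays in a compact subset of $\Omega$, and its limit points belong to $\mathbb E_{\rm int}$.*

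*Proof.* Step 1. Since $\lambda_n\ge-1$, expanding $H$ gives
$$
H(y)-H(y^+)\ge\sum_i\pi_i\int_{y_i}^{y_i^+}\big(g(s)+(Py)_i-y_i^+\big)\,ds .
$$
We show that every node that moves contributes a positive term. By symmetry, suppose $y_i=\tanh u<y_i^+=\tanh u^+$. The fraction (3) is a mediant, so $u^+<bu+\operatorname{artanh}(Py)_i$. Thus
$$y_i^+-(Py)_i<\Delta:=\tanh u^+-\tanh(u^+-bu),$$
and it suffices to prove $\int_{y_i}^{y_i^+}(g-\Delta)\ge0$. The increment of $\tanh$ over an interval of given length decreases as its midpoint moves away from zero. There are four cases.

- If $u\ge0$, then $\Delta\le\tanh v-\tanh(v-bu)\le g(\tanh v)$ for $v\in[u,u^+]$.
- If $u^+<0$, then $|u^++b|v|/2|\le(1-b/2)|v|$ for $v\in[u,u^+]$. Hence $-g(\tanh v)\le\tanh(u^++b|v|)-\tanh u^+\le-\Delta$.
- If $u<0$ and $u^+\ge|u|$, then $\Delta<0$ and $\int g\ge0$.
- If $u<0\le u^+<|u|$, put $\kappa=\tanh(b|u|)$. Then $-\Delta\ge\kappa(1-y_i^+)$, and $|g|\le\kappa$ on the interval. As $g$ is odd, the integral is at least $\kappa[(1-y_i^+)(y_i^++|y_i|)-(|y_i|-y_i^+)]\ge0$.

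Step 2. Put $K_i=-\ln x_i$. By (1), there is a constant $C$ such that $K_i^+\le K_i+C$ and $K_i^+\le bK_i+K_j+C$ for $j\in\mathrm N_i$.

Consider an orbit in $\Sigma$ at time $t$. By (c), some node $o$ has $K_o(t)\le\ln2$. Root a spanning tree at $o$. Use the first inequality at the root and the second at every other node, with $j$ its parent. This gives $K^+\le QK+C\mathbf 1$, where $Q$ is nonnegative and its block on the non-root nodes is $bI$ plus a nilpotent matrix. The powers of this block tend to zero. There are finitely many rooted trees, so there exist $L,C'$ independent of $t$ with
$$\max_iK_i(t+L)\le\tfrac12\max_iK_i(t)+C'.$$
Thus $x(t)$ is bounded away from zero, and by symmetry so is $\mathbf 1-x(t)$. Step 1 and LaSalle's invariance principle finish the proof. $\square$

**Proposition 1.** *Let Assumption 1 hold, and suppose $\rho(J)>1$ at every interior equilibrium. Then $\Sigma$ contains no pair $y<y'$ and has Lebesgue measure zero.*

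*Proof.* Suppose $y<y'$ lie in $\Sigma$. We first arrange that $\delta(t)=F^t(y')-F^t(y)\to0$. If this fails, Lemma 1 and (a) give interior equilibria $e\ll e'$. Let $v\gg0$ be the Perron vector of $J(e)$. For small $\varepsilon>0$, the orbit of $e+\varepsilon v$ increases strictly to an equilibrium $e''\le e'$. Replace $(y,y')$ by $(e+\varepsilon v,e'')$.

Let $\xi(t)$ be the normalized left Perron vector of $J(F^t(y))$. The orbit approaches the compact set $\mathbb E_{\rm int}$. Hence $\xi(t+1)-\xi(t)\to0$, the entries of $\xi(t)$ stay away from zero, and $\liminf\rho(J(F^t(y)))>1$. Also $\delta(t)>0$ and $\delta(t+1)=(J(F^t(y))+o(1))\delta(t)$. So for some $c>0$ and all large $t$,
$$\xi(t+1)^\top\delta(t+1)\ge(1+c)\,\xi(t)^\top\delta(t)>0 .$$
This contradicts $\delta(t)\to0$. Finally, $\Sigma$ is closed in $\Omega$ and meets each line parallel to $\mathbf 1$ at most once, so it is null by Fubini's theorem. $\square$

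## 3 The Interior Equilibria

### 3.1 Existence

We begin with a counterpart of the second-eigenvalue condition in [6].

**Proposition 2.** *Under Assumption 1, an interior equilibrium other than the centroid exists if and only if $\lambda_2>1-b$.*

*Proof.* Such an equilibrium is nonconstant by (d). Since $\phi'>a$ except at zero,
$$\lambda_2\operatorname{Var}(y)\ge\operatorname{Cov}(y,Py)=\operatorname{Cov}(y,\phi(y))>a\operatorname{Var}(y).$$
Conversely, suppose $\lambda_2>a$. Then $H<0$ on a small circle about $0$ in the span of the first two eigenvectors. This circle meets the open basins of both $\mathbf 1$ and $-\mathbf 1$, so it meets $\Sigma$. Lemma 1 gives an interior equilibrium with $H<0=H(0)$. $\square$

### 3.2 Main Results

Stability requires a strictly larger eigenvalue than existence.

**Theorem 1.** *Let $b\in(0,1)$, and let $\Lambda(b)$ be given by (2).*

*(i) Under Assumption 1, every interior equilibrium $y$ with $\rho(J)\le1$, and hence every stable one, is nonconstant and satisfies*
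$$\operatorname{Cov}(y,Py)\ge\Lambda(b)\operatorname{Var}(y).$$

*(ii) Under Assumption 1, if $\lambda_2<\Lambda(b)$, then all interior equilibria are unstable. Moreover, for almost every $x(0)\in[0,1]^n$, the solution of (1) converges to $\mathbf 0$ or $\mathbf 1$.*

*(iii) For every rational $\lambda\in(\Lambda(b),1)$, there is a connected, undirected, unweighted regular graph with $\lambda_2=\lambda$ that has an exponentially stable interior equilibrium for the common bias $b$.*

The ratio $\operatorname{Cov}(y,Py)/\operatorname{Var}(y)$ is the correlation between the opinions at the ends of an edge chosen with probability proportional to its weight. Part (i) therefore gives the least homophily that a stable disagreement can display. As $b\to1$ we have $u_*\sim\frac12\ln(1/a)$ and $\Lambda(b)\sim\frac a2\ln(1/a)$. The ratio of the stability threshold to the existence threshold is thus unbounded.

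**Example.** For $b=1/2$, the equation for $u_*$ is $\cosh^2u=1+\cosh u$, which gives
$$\Lambda(1/2)=(\sqrt5-1)/2=0.618\ldots$$
A large random $10$-regular graph has $\lambda_2=0.6+o(1)$ with high probability [9]. It then has disagreement equilibria, all of the interior ones are unstable, and almost every trajectory reaches an extreme consensus.

Next, let $S$ and $U$ be the numbers of stable and unstable interior equilibria, where $U$ may be infinite.

**Theorem 2.** *(i) On every strongly connected network with arbitrary biases $b_i>0$, the number $S$ is finite and $U>S$. If $S>0$, then all $b_i<1$ and $U\ge S+3$.*

*(ii) For every common bias $b\in(0,1)$, there are connected, undirected, unweighted graphs with $S$ arbitrarily large and $U=S+3$.*

### 3.3 Key Lemmas

Fix $b\in(0,1)$ and write $\Lambda=\Lambda(b)$, $\mu=1-\Lambda$. We use the following functions of a scalar $y\in(-1,1)$:
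$$
z=\phi(y),\quad p=\phi'(y)=a\frac{1-z^2}{1-y^2},\quad q=\frac zy,\quad \ell=\ln p,\quad g=y-z,\quad r=\frac{z-\Lambda y}{\mu}=y-\frac g\mu ,
$$
with $q(0)=a$. The functions $z,g,r$ are odd and the others are even. Direct calculation gives
$$
\ell'=\frac{2y(1-aq)}{1-y^2},\qquad (p-a)(1-y^2)=ay^2(1-q^2).\tag{5}
$$
On $[0,1)$, $p$ increases from $a$ to $\infty$, $q$ increases from $a$ to $1$, and $g$ is concave with $0\le g\le by$.

A subscript $*$ denotes evaluation at $y_*=\tanh u_*$. This is the point where $p=1$, so $q_*=\Lambda$ and $\max|g|=g_*=\mu y_*$. On $(0,1)$, $r$ has the sign of $y-y_*$. A subscript $c$ denotes evaluation at the point $y_c>y_*$ where $p=1/a$. Finally, set
$$
\theta=\frac{y_*}{\ell'(y_*)}=\frac{1-y_*^2}{2(1-a\Lambda)},\qquad
\zeta=\min\Big\{1,\sqrt{\tfrac{1-z^2}{1-z_c^2}}\Big\},\qquad
k=\ell_c+\zeta(\ell-\ell_c).
$$
Thus $k=\ell$ for $|y|\le y_c$.

**Lemma 2.** *(i) The functions $p$ and $q$ are convex in $y^2$.*

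*(ii) We have $y_*^2\ge1/3$ and $\theta\mu\le1/6$.*

*(iii) For $\tau\in[0,1]$, we have $0\le-r(\tau y_*)\le y_*\tau(1-\tau^2)/2$. The number $\epsilon_0=\max_{[0,y_*]}(-r)/y_*$ satisfies $\epsilon_0^2\le1/27$ and $y_*+z_*\ge1+\epsilon_0$.*

*Proof.* (i) Put $Y=y^2$. By (5) and $q\ge a$,
$$
\frac{dp}{dY}=p\,\frac{1-aq}{1-Y},\qquad \frac{dq}{dY}=\frac{p-q}{2Y}\le\frac{1-aq}{1-Y}.
$$
The inequality shows that $(1-aq)/(1-Y)$ is nondecreasing. So $p$ is convex in $Y$, and so is $q(y)=\int_0^1p(sy)\,ds$.

(ii) We have $a=(1-y_*^2)/(1-z_*^2)$ and $\Lambda=z_*/y_*$. The inequality $\Lambda\ge a$ becomes $y_*^2+y_*z_*+z_*^2\ge1$, which gives $y_*^2\ge1/3$. With $h=y_*z_*$, it also gives
$$
\theta\mu=\frac{(1-y_*^2)(1-z_*^2)}{2(1+h)}\le\min\Big\{\frac h2,\frac{(1-h)^2}{2(1+h)}\Big\}\le\frac16 .
$$

(iii) At $y_*$ we have $dq/dY=\mu/(2y_*^2)$. Convexity gives $\Lambda-q(\tau y_*)\le\mu(1-\tau^2)/2$. Since $-r=y(\Lambda-q)/\mu$, the first claim follows, and maximizing over $\tau$ gives $\epsilon_0^2\le1/27$.

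On $[0,y_*]$ we have both $-r\le y(\Lambda-a)/\mu$ and $-r\le y_*-y$. Eliminating $y$ gives $\epsilon_0\le(\Lambda-a)/b$. With $\sigma=y_*+z_*$, the formulas for $a$ and $\Lambda$ yield
$$
\sigma-1-\frac{\Lambda-a}b=\frac{(1-y_*)(1+y_*-\sigma^2)}{y_*\sigma}.
$$
If the right side is nonnegative, we are done. Otherwise $\sigma^2>1+y_*>3/2$, so $\sigma>6/5>1+\epsilon_0$. $\square$

**Lemma 3.** *We have $\theta k\le y_*r$ on $[0,y_*]$, and $\theta k\le yr$ on $[0,1)$.*

*Proof.* Put
$$A=(1-y^2)(p-\Lambda)=a(1-z^2)-\Lambda(1-y^2),\qquad D=y(1-aq).$$
Then $r'/\ell'=A/(2\mu D)$ and $D'=1-ap$.

Step 1. Where $\Lambda\le p\le1$, we have $D'>0$ and $A'=2y(\Lambda-aqp)\ge2\Lambda yD'$. By (5), $A\le ay^2(1-q^2)\le\Lambda yD$. Hence $A/D$ is nondecreasing there. Where $p<\Lambda$, it is negative. So $y_*r'\le\theta\ell'$ on $[0,y_*]$. Integrating up to $y_*$ gives $\theta\ell\le y_*r\le yr$ on this interval.

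Step 2. We prove $A\ge A_*$ on $[y_*,y_c]$. In the variable $u=\operatorname{artanh}y$, the derivative $d\ell/du=2D$ increases on $[0,u_c]$. Since $\ell$ rises by the same amount on $[0,u_*]$ and $[u_*,u_c]$, we get $u_c\le2u_*$. The ratio $(z+z_*)/(y+y_*)$ increases for $y\ge y_*$, because $p\ge1$. Evaluate it at $u=2u_*$, writing $Y=y_*^2$ and $Z=z_*^2$:
$$
\frac{1+a}2\cdot\frac{z+z_*}{y+y_*}\le\Lambda\,\frac{(2-Y-Z)(3+Z)(1+Y)}{2(1-Z^2)(3+Y)}\le\Lambda .
$$
The last inequality holds because the denominator minus the numerator is $(Y-Z)(3Y-1+5Z+YZ)\ge0$. Convexity of $p$ gives $a(z-z_*)\le\frac{1+a}2(y-y_*)$. Therefore
$$A-A_*=\Lambda(y^2-y_*^2)-a(z^2-z_*^2)\ge0 .$$

Step 3. Since $A=a(1-z^2)(1-\Lambda/p)$, Step 2 implies $A\ge\zeta^2A_*$ for all $y\ge y_*$. On this range,
$$
(yr)'\ge yr'=\theta\ell'\,\frac A{A_*}\,\frac{1-a\Lambda}{1-aq}\ge\theta\zeta^2\ell' .
$$
This proves the claim up to $y_c$. Beyond $y_c$, the derivative $d(\ln\zeta^2)/d\ell=-aq/(1-aq)$ is decreasing. So the mean of $\ln\zeta^2$ over $[\ell_c,\ell]$ is at least the mean of its endpoint values, which is $\ln\zeta(y)$. Jensen's inequality gives $\int_{\ell_c}^{\ell}\zeta^2\,d\ell\ge\zeta(y)(\ell-\ell_c)$, as required. $\square$

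The next lemma turns stability into an inequality on the distribution of opinions. It refines the inequality $\langle\ln p\rangle\ge0$, which follows from a bound of Friedland and Karlin [10]. The cutoff $\zeta$ controls very extreme nodes, and the parameter $\epsilon$ will compensate for a nonzero mean opinion.

**Lemma 4.** *Under Assumption 1, let $y\in\mathbb E_{\rm int}$ have $\rho(J)\le1$. For $0\le\epsilon\le1/5$, put $\omega=(1-\epsilon y)(1-\epsilon z)$. Then*
$$\langle k\omega\rangle+2\epsilon^2\langle yg\rangle\ge0 .$$

*Proof.* Since $Py=z$, we have $\langle g\rangle=0$. The vector $\chi=1-\epsilon y$ is positive and satisfies $\chi P\chi=\omega$. Define
$$
\ell_0=\min\{\ell,\ell_c\},\qquad f_0=e^{-\ell_0/2},\qquad f=\zeta p^{-1/2},\qquad \xi=(f_0-f)/\sqrt a .
$$
Then $\xi=0$ where $|y|\le y_c$, and $\xi=1-\zeta(ap)^{-1/2}\ge1-\zeta$ elsewhere. Using $f_{0i}f_{0j}\ge1-(\ell_{0i}+\ell_{0j})/2$ and the symmetry of $\pi_iP_{ij}$, we obtain
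$$
\langle(1-\ell_0)\omega\rangle\le\langle\chi f_0\,P(\chi f_0)\rangle=\langle\chi f\,P(\chi f)\rangle+2\sqrt a\langle\chi\xi\,P(\chi f)\rangle+a\langle\chi\xi\,P(\chi\xi)\rangle .\tag{6}
$$

The third term is at most $a\langle\xi^2\omega\rangle$, because $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$.

For the second term, note that $f\le\sqrt{(1-y^2)/(a(1-z_c^2))}$. The function $(1-\epsilon y)\sqrt{1-y^2}$ is concave, since its second derivative has the sign of $\epsilon(3y-2y^3)-1$. Jensen's inequality gives $P(\chi f)\le(1-\epsilon z)\zeta/\sqrt a$ wherever $\xi>0$. So the second term is at most $2\langle\xi\zeta\omega\rangle$.

By (b), $P-\operatorname{diag}p$ is negative semidefinite. Since $\chi^2=\omega-\epsilon\chi g$, the first term is at most
$$
\langle\zeta^2\chi^2\rangle=\langle\zeta^2\omega\rangle+\epsilon^2\langle yg\rangle+\epsilon\langle(1-\zeta^2)\chi g\rangle .
$$
Where $y\ge0$, we have $1-\zeta^2\le2\xi$, $\chi^2\le\omega$ and $g\le by$. Hence
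$$
\epsilon(1-\zeta^2)\chi g\le b\xi^2\chi^2+\epsilon^2g^2/b\le b\xi^2\omega+\epsilon^2yg .
$$
Where $y<0$, the left side is nonpositive, so the final bound still holds. Substituting in (6) and using $a+b=1$ gives
$$
0\le\big\langle(\ell_0-1+(\zeta+\xi)^2)\,\omega\big\rangle+2\epsilon^2\langle yg\rangle .
$$
The coefficient of $\omega$ equals $k$ where $|y|\le y_c$. Elsewhere, put $h=1-(ap)^{-1/2}$, so that $\zeta+\xi=1+\zeta h$. The coefficient is then at most $\ell_c+\zeta(2h+h^2)\le\ell_c-2\zeta\ln(1-h)=k$. $\square$

Our examples are first built with weights and loops. The last lemma converts them to unweighted graphs.

**Lemma 5.** *Let $M$ be a symmetric, irreducible, nonnegative rational matrix, and let $P_M$ be its row normalization. There is a connected unweighted graph, partitioned into equal classes indexed by the rows of $M$, with the following properties.*

*(i) Degrees are proportional to the row sums of $M$. The matrix $P$ acts as $P_M$ on class-constant vectors, and its other eigenvalues have modulus less than $a$.*

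*(ii) The interior equilibria for the common bias $b$ are exactly the class-constant vectors given by the interior solutions of $P_My=\phi(y)$. At each of them, $P-\operatorname{diag}p$ and $P_M-\operatorname{diag}p$ have the same nonnegative eigenvalues.*

*Proof.* (i) Let $M$ have order $h$. Scale it to have integer entries and row sums greater than $2h/a$. Choose a prime $\nu$ larger than all entries, and let each class be a copy of $\mathbb F_\nu^2$. For each unordered pair $\{i,j\}$, including $i=j$, choose $M_{ij}$ lines through the origin. Join $(i,v)$ to $(j,v')$ when $v-v'$ is a nonzero point on one of these lines.

A node of class $i$ has $(\nu-1)M_{ij}$ neighbors in class $j$. On a nontrivial additive character of $\mathbb F_\nu^2$, the $(i,j)$ block of the adjacency matrix acts as $\nu-M_{ij}$ or $-M_{ij}$. The corresponding $h\times h$ block of $P$ therefore has absolute row sums less than $a$. In particular the eigenvalue $1$ is simple, so the graph is connected.

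(ii) Write an equilibrium as $y=\bar y+y^\perp$, where $\bar y$ is its projection on the class-constant vectors. Since $\phi'\ge a$,
$$a\langle(y^\perp)^2\rangle\le\langle y^\perp(\phi(y)-\phi(\bar y))\rangle=\langle y^\perp Py^\perp\rangle .$$
By (i), $y^\perp=0$. Finally, $P-\operatorname{diag}p$ preserves this decomposition and is negative definite on its second part. $\square$

### 3.4 Proofs of Statements

#### 3.4.1 Proof of Theorem 1

(i) The equilibrium is nonconstant by (b) and (d). We must show $\operatorname{Cov}(y,r)\ge0$, so suppose $\operatorname{Cov}(y,r)<0$. Since $\langle g\rangle=0$, the vectors $y$ and $r$ have the same mean $m$. By symmetry, assume $m\ge0$, and put $\epsilon=m/y_*$.

Step 1. We claim $\epsilon\le\epsilon_0$. Otherwise the function $r-m$ changes sign exactly once on $(-1,1)$, from negative to positive, at some point $y_1$. Then $\operatorname{Cov}(y,r)=\langle(y-y_1)(r-m)\rangle\ge0$, a contradiction.

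Also $\operatorname{Cov}(y,r)=\operatorname{Var}(r)+\langle gr\rangle/\mu$, so $\langle gr\rangle<0$. This means $\langle yg\rangle<\langle g^2\rangle/\mu\le\mu y_*^2$. Lemmas 4 and 2(ii) now give
$$\theta\langle k\omega\rangle\ge-2\theta\mu m^2\ge-m^2/3 .$$

Step 2. Let $\gamma=(1-2\epsilon)/\omega(y_*)$, which lies in $(0,1]$. Define the scalar function
$$
W=(y-2m)r-\gamma\theta k\omega+\tfrac23m^2(1-g/g_*).
$$
Since $\langle(y-2m)r\rangle=\operatorname{Cov}(y,r)-m^2$, Step 1 yields $\langle W\rangle\le\operatorname{Cov}(y,r)<0$. We obtain a contradiction by proving $W\ge0$ on all of $(-1,1)$. The last term of $W$ is always nonnegative.

*Case $y\ge0$.* By Lemma 3,
$$W\ge r\big[2\epsilon(y-y_*)+\gamma y(\omega(y_*)-\omega(y))\big].$$
Since $\omega$ is nonincreasing, both factors are nonpositive for $y\le y_*$ and nonnegative for $y\ge y_*$.

*Case $y\le-y_*$.* By Lemma 3, $W\ge yr\,[1+2m-\gamma(1+\epsilon)^2]$, and $yr\ge0$. The bracket is nonnegative because $\gamma\le(1-2\epsilon)/(1-m)^2$ and
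$$(1-2\epsilon)(1+\epsilon)^2=1-3\epsilon^2-2\epsilon^3\le1-3m^2+2m^3=(1+2m)(1-m)^2 .$$

*Case $y=-\tau y_*$ with $0\le\tau\le1$.* Put $\delta=1-\tau$, $R=r(y)/y_*$ and $\Gamma=\gamma\omega(y)$. Lemma 3 gives $\theta k\le-y_*^2R$. Concavity of $g$ on $[0,y_*]$ gives $-g(y)/g_*\ge\tau$. Hence
$$
W/y_*^2\ge\tfrac23\epsilon^2(1+\tau)-R(\tau+2\epsilon-\Gamma).\tag{7}
$$
By Lemma 2(iii) and the inequality $(1+s)/(1-s)\ge e^{2s}$,
$$
\gamma\omega(-y_*)\ge(1-2\epsilon)e^{2\epsilon+2\epsilon^2}=\exp\Big(-\sum_{j\ge3}\frac{(2\epsilon)^j}j\Big)\ge1-4\epsilon^3 .
$$
Here the sum is at most $\frac83\epsilon^3+4\epsilon^4/(1-2\epsilon)\le4\epsilon^3$, since $\epsilon\le1/5$. As $p\le1$ on $[-y_*,0]$, each factor of $\omega(y)$ is at least $1-\epsilon\delta$ times its value at $-y_*$. Thus $\Gamma\ge1-4\epsilon^3-2\epsilon\delta$, that is,
$$\tau+2\epsilon-\Gamma\le2\epsilon B-\delta,\qquad B=1+2\epsilon^2+\delta .$$
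Lemma 2(iii) gives $0\le R\le\tau(1+\tau)\delta/2$, and $\delta(2\epsilon B-\delta)\le\epsilon^2B^2$. So the term subtracted in (7) is at most $\frac12\epsilon^2(1+\tau)\tau B^2$. Finally, $\tau+B=2+2\epsilon^2\le56/27$, and the arithmetic–geometric mean inequality gives
$$\tau B^2\le\tfrac4{27}\big(\tfrac{56}{27}\big)^3<\tfrac43 .$$
Thus (7) is nonnegative, which proves (i).

(ii) Since $\operatorname{Cov}(y,Py)\le\lambda_2\operatorname{Var}(y)$, part (i) shows that $\rho(J)>1$ throughout $\mathbb E_{\rm int}$. Proposition 1 applies.

(iii) Apply Lemma 5 to
$$M=\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}.$$
The result is a regular two-island graph with $\lambda_2=\lambda$. There is $\hat y>y_*$ with $q(\hat y)=\lambda$, and assigning $\pm\hat y$ to the two islands gives an equilibrium. The largest eigenvalue of $P-\operatorname{diag}p$ there is $1-p(\hat y)<0$. $\square$

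#### 3.4.2 Proof of Theorem 2(i)

The centroid is unstable, so we may assume $S>0$. At a stable equilibrium, (4) shows that the Perron vector $v$ of $J$ satisfies $pv\ge Pv\gg0$. Hence all $p_i>0$, which means that all $b_i<1$.

Step 1. We prove finiteness by an analyticity argument of the kind used by Jiang and Yu [11]. Let $\mathcal K$ be the compact set of non-isolated points of $\mathbb E_{\rm int}$ with $\rho(J)\le1$. At $e\in\mathcal K$ the matrix $D\Psi$ is singular. So $\rho(J)=1$, and the kernel of $D\Psi$ is spanned by a positive vector.

Some $n-1$ of the equations $\Psi_i=0$ then define an analytic curve through $e$ with positive tangent. The remaining equation has zeros accumulating at $e$ on this curve, so it holds identically there. The positive tangent is fixed by $J$ along the curve, so the curve lies in $\mathcal K$. Thus $\sum_iy_i$ has no maximum on $\mathcal K$, and $\mathcal K$ is empty. By compactness, the equilibria with $\rho(J)\le1$ are isolated and finitely many.

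Step 2. Consider the auxiliary map
$$T(y)=\tfrac12\big(y+\phi^{-1}(Py)\big),\qquad y\in[-1,1]^n .$$
Its fixed points are $\mathbb E_{\rm int}\cup\{\pm\mathbf 1\}$. It is strictly order-preserving, and $y<y'$ implies $T^n(y)\ll T^n(y')$. On $\Omega$, the entries of $T(y)-y$ and $F(y)-y$ have the same signs.

Let $s$ be $-\mathbf 1$ or a stable interior equilibrium. Call $e$ a *cover* of $s$ if it is minimal among the fixed points $e>s$ of $T$. Since $s$ is isolated, each fixed point above $s$ lies above or equals a cover.

We use the Dancer–Hess theorem [12]. It states that if a continuous, strictly order-preserving self-map of a compact order interval fixes exactly its two endpoints, then a monotone entire orbit joins one endpoint to the other. Apply it to $T$ on $[s,e]$, where $e$ is a cover. All points $y$ of this orbit satisfy $s\ll y\ll e$.

Suppose the orbit increases from $s$, and take one of its points close to $s$. The $F$-orbit of that point increases, and stays close to $s$ by stability. Its limit is an interior equilibrium strictly between $s$ and $e$, which is impossible. So the orbit decreases from $e$ to $s$. The same argument at $e$ shows that $e$ is unstable. In particular $e\ne\mathbf 1$, so $e$ is interior.

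Step 3. Comparison with the decreasing orbit shows that $T^t(y)\to s$ whenever $s\le y\ll e$. If $e$ covers both $s$ and $s'$, taking $y=\max\{s,s'\}$ gives $s=s'$. Distinct choices of $s$ therefore have disjoint sets of covers.

By (d), the centroid covers $-\mathbf 1$. A second cover of $-\mathbf 1$ lies below a stable interior equilibrium, since that equilibrium has a negative entry. Hence $U\ge S+2$. The symmetry $y\mapsto-y$ shows that $S$ is even, and that $U$ is odd if it is finite. Thus $U\ge S+3$. $\square$

#### 3.4.3 Proof of Theorem 2(ii)

Let $\mathcal M_N$ consist of the symmetric weight matrices on two *hubs* $1,2$ and $N$ *satellites* with the following structure. All loops, the edge between the hubs, and all hub–satellite edges have positive weights. Distinct satellites are not adjacent, and $(P_M)_{jj}<a$ at each satellite $j$.

We define $\Psi$ and $T$ using $P_M$. An interior solution of $\Psi=0$ is *nondegenerate* if $P_M-\operatorname{diag}p$ is invertible. We call $M$ *regular* if all its interior solutions are nondegenerate and one of them is nonzero.

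Step 1: regular matrices satisfy $U=S+3$. A nonzero solution $y$ is a sign-changing null vector of $P_M-\operatorname{diag}q$. The satellite block of this matrix is negative definite. By interlacing and Perron–Frobenius, it has one positive eigenvalue, a simple zero eigenvalue, and otherwise negative eigenvalues. Since $p\ge q$, strictly wherever $y_i\ne0$, the second eigenvalue of $P_M-\operatorname{diag}p$ is negative.

If a nonzero solution exists, the covariance argument of Proposition 2 gives $\lambda_2(P_M)>a$. By interlacing, $P_M-aI$ is then invertible with exactly two positive eigenvalues.

For regular $M$, the fixed point indices of $T$ on the cube sum to $1$. Each of $\pm\mathbf 1$ has index $1$, because $T$ maps $[c,1]^{N+2}$ into $(c,1]^{N+2}$ for $0<c<1$. An interior solution has index $(-1)^j$, where $j$ counts the positive eigenvalues of $P_M-\operatorname{diag}p$. Count it as stable when $j=0$. Then
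$$2+S+1-(U-1)=1,$$
which gives $U=S+3$.

Step 2: perturbation. Define a *trap* to be a box $[y^-,y^+]\subset\Omega\cap\{y_1>0>y_2\}$ with $y^-\ll y^+$ and $\Psi(y^-)\gg0\gg\Psi(y^+)$. Traps persist under small changes of $M$. The map $T$ sends a trap into its interior, so a trap contains a nonzero solution. If $M$ is regular, the indices in the trap sum to $1$, so it contains a stable solution. Conversely, each nondegenerate stable solution with $y_1>0>y_2$ lies inside arbitrarily small traps, obtained by moving along its Perron vector.

Write the equations as $\sum_jM_{ij}(y_j-\phi(y_i))=0$. At a degenerate nonzero solution, Step 1 shows that the range of the derivative in $y$ is the orthogonal complement of a positive vector. The derivative in $M_{ii}$ is $g(y_i)$ times the $i$th unit vector, which lies outside that range when $y_i\ne0$. By parametric transversality, all nonzero solutions are nondegenerate for almost every $M\in\mathcal M_N$. Thus every $M\in\mathcal M_N$ with a trap can be approximated by regular matrices. Having a degenerate interior solution is a closed condition on $M$ by (d), so the approximations can be taken rational.

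Step 3: many traps. We construct a rational regular $M\in\mathcal M_N$ with $N+1$ disjoint traps, by induction. For $N=0$, perturb the matrix in the proof of Theorem 1(iii).

Given $M\in\mathcal M_N$, pick a solution $e$ in one of its traps. Choose $\vartheta_1,\vartheta_2>0$ with sum $1$ and $\vartheta_1e_1+\vartheta_2e_2=0$. Add a satellite $j$ with loop weight $\varepsilon a$ and weight $\varepsilon b\vartheta_i$ to hub $i$. Increase the loop at hub $i$ by $\varepsilon b\vartheta_i\phi(e_i)/g(e_i)>0$. Then $\hat e=(e,0)$ solves the enlarged system, and
$$\Psi_j(y)=b(\vartheta_1y_1+\vartheta_2y_2)+ay_j-\phi(y_j).$$
For $c$ close to $1$ and $\varepsilon$ small, the product of each old trap with $[-c,c]$ is therefore a trap.

At $\hat e$, the irreducible matrix $P_M-\operatorname{diag}p$ has a zero diagonal entry at $j$. It thus has a positive eigenvalue with an eigenvector $v\gg0$. For small $\eta>0$, the trap $[y^-,y^+]$ around $\hat e$ contains the two disjoint traps $[y^-,\hat e-\eta v]$ and $[\hat e+\eta v,y^+]$. Lower the new loop slightly to enter $\mathcal M_{N+1}$, and apply Step 2. This completes the induction.

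The resulting matrices have $S\ge N+1$ and $U=S+3$. By Lemma 5 and (b), the same counts occur for system (1) on connected unweighted graphs. $\square$

## 4 Conclusions

For undirected networks with a common weak bias, disagreement equilibria appear in the interior once $\lambda_2$ exceeds $1-b$, but none can be stable until $\lambda_2$ reaches $\Lambda(b)$. Below that value almost all opinion profiles converge to an extreme consensus, and two-island networks show that the value is optimal. On all strongly connected networks with positive biases, unstable interior equilibria form a strict majority, although the margin can be as small as three among arbitrarily many. We have not treated the borderline case $\lambda_2=\Lambda(b)$. Sharp spectral thresholds for unequal biases and for directed or switching networks remain to be found.
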